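# Complete Sets of Constraint-preserving Actions for Graph-structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graph-structured data that is constrained by a knowledge base in the Description Logic ALCHOIQbr and updated in the action language of Ahmetaj, Calvanese, Ortiz and Šimkus. We ask whether some finite set of constraint-preserving actions is *complete*, that is, able to turn every legal database into every other one over the same domain without keeping auxiliary data between actions. We show that such a set exists whenever the finite models of the knowledge base remain models after an unused element is added. Doubly exponentially many parameters per action then suffice, and may be necessary. For other knowledge bases a complete set need not exist. Allowing actions to use temporary relations, we prove that its existence is decidable for the whole logic, and that one with plans of linear length can be computed in the positive case. The main step is to decide whether a system of local counting constraints has a finite solution that is constant on the classes of colour refinement.

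## 1 Introduction

A common way to protect the integrity of a database is to let applications change it only through a fixed collection of verified operations. For graph-structured data, Ahmetaj et al. [3] give a framework for this. Constraints are expressed by a Description Logic knowledge base (KB) K, databases are finite interpretations, and operations are parameterized actions. They show how to decide whether an action preserves K, and they study planning with a given set of actions.

Verified actions may still be too weak, since some legal databases may be impossible to produce with them. Suppose that every project needs exactly three employees and every employee exactly two projects. Then facts cannot be inserted one at a time, and it is unclear whether any finite list of compound updates covers all cases. Three questions arise:

- Is there a finite set of K-preserving actions with which every legal database can be reached from every other?
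- How large must the actions be, and how long the plans?
- If such a set does not always exist, can we decide when it does?

We answer these questions for the logic ALCHOIQbr of [3]. Call a KB *open* if adding an unused element to a finite model always gives a model, as is the case for all domain-independent constraints. Every open KB has a complete set of actions that change boundedly many facts and give plans of linear length (Theorem 2). The number of parameters is doubly exponential, and this cannot be avoided (Theorem 3).

Other KBs may need bulk updates, or may have no complete set because actions cannot break symmetries. Our main result is that the existence of a complete set is decidable when actions may use temporary names (Theorem 4). The problem quantifies over all actions, with no bound on their length, parameters or nesting depth. In contrast, plan existence for a *given* set of actions is undecidable [3]. We reduce the problem to one about colour refinement, which we then solve (Theorem 5). Proofs not given in the text are in the appendix.

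## 2 Constraints and Actions for Graph-structured Data

We recall the languages of [3]. Let t, t′ range over individuals and variables.

- *Roles* have the forms p, p⁻, {(t,t′)}, r ∪ r′, r ∖ r′ and r|_C, where p is a role name. The last one keeps the pairs of r that end in C.
- *Concepts* are built from concept names and nominals {t} by Boolean operations and ≥n r.C, with n in binary. The forms ∃, ∀, ≤ and = are abbreviations.
- *Formulae* are Boolean combinations of concept and role inclusions and assertions. A *KB* is a formula without variables.
- *Actions* are sequences of insertions A ⊕ C and p ⊕ r, deletions A ⊖ C and p ⊖ r, and conditionals (φ ? α₁ ; α₂). The empty action is ε.

Fix a KB K with set Σ of concept and role names. A *database* is a finite interpretation of Σ and of the individuals of K. A *model* is a database satisfying K. We write ‖I‖ for the number of elements and facts of I. Two databases are *comparable* if they have the same domain and interpret the individuals in the same way. Actions change neither of these.

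An action is executed after choosing domain elements as values of its variables. It mentions only individuals of K. It may use *temporary* names outside Σ, which are empty when it starts and are discarded when it ends. If such names could persist, our problem would be trivial: one could assemble the target in a shadow copy of the database and then commit it. An action is *K-preserving* if all its executions take models to models.

**Definition 1 (Complete set).** A finite set of K-preserving actions is *complete* for K if, for all comparable models I and J, some sequence of executions of these actions (a *plan*) takes I to J.

A *k-step* passes from a model to a comparable model by changing at most k facts. The action (x:A ? A ⊖ {x} ; A ⊕ {x}) toggles one fact, and there is a similar toggle for roles. If τ is a sequence of toggles, then

τ · (K ? ε ; τ)

is K-preserving, since running τ twice has no effect. Let Loc_k consist of these actions for sequences of at most k toggles, sorted by name and with distinct variables. This set performs every k-step. It has at most (k+1)^|Σ| actions, each with at most 2k variables and no temporary names.

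KBs translate into C², two-variable logic with counting [3]. We use two results on C². Finite satisfiability is decidable [16]. The set of sizes of the finite models of a sentence is effectively semilinear, and hence eventually periodic [13, Theorem 2.1].

## 3 Decomposing Finite Models

Our basic tool is a normal form that every model can reach by small steps. Write all quantifiers of K with ≥, and let c ≥ 2 bound the numbers that occur.

An element is *named* if it interprets an individual. The *type* of an element records which subconcepts of K, and which nominals for individuals of K, it satisfies. The *label* of a pair (u,v) is the set of role names and inverses that hold of it. The pair is a *dart*, with *tail* u and *head* v, if its label is nonempty or both ends are named. A dart with u = v is a *loop*. Any other dart forms an *edge* with its reverse.

The *kind* of a dart consists of its label and the types of its tail and head. We write ē for the reverse of a kind e. The *star* of an element consists of its type and, for each kind, the number of darts of that kind leaving it, capped at c. The element or star is *saturated* for a kind if this number is c.

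**Lemma 1.** Let I be a model. Assign to each element of a database J a type that is correct about concept names and nominals, and compute kinds and stars from this assignment. If all resulting stars occur in I, then the assigned types are the true ones. If moreover every type and kind of I occurs in J, then J is a model.

*Proof.* Use simultaneous induction on the concepts and roles of K. A role contains only darts, and membership of a dart is determined by its kind. Membership in ≥n r.C is therefore determined by the star. The truth of an inclusion or assertion depends only on which types and kinds occur. ∎

**Definition 2 (Flower).** A *flower* of width b is a model partitioned into a *core* and *petals*, each with at most b elements, such that:

1. the core contains all named elements, an element of each occurring type, and the tail of a dart of each occurring kind;
2. no dart joins two different petals;
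3. each core element keeps its star if only darts inside the core are counted.

A core element with a dart into a petal is thus saturated for its kind. By Lemma 1, deleting or duplicating petals preserves stars and gives a model.

**Theorem 1.** One can compute b = 2^(2^O(|K|)) such that every model I can be turned into a flower of width b by at most ‖I‖ steps. Each is an 8|Σ|-step and preserves the star of every element.

*Proof.* Let N be the number of possible kinds, and put d = cN. At each element, *select* c outgoing darts of each kind, or all of them if there are fewer. Darts between named elements have unique kinds, so they are selected. All changes below preserve stars, and hence give models by Lemma 1.

*Deleting.* One at a time, delete the loops and edges that have no selected dart. Call a remaining edge *one-sided* or *two-sided* according to how many of its darts are selected.

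*Redirecting.* Let H₀ contain the elements required by condition 1. For each kind, let it also contain d elements saturated for that kind, or all of them if there are fewer. Obtain H_{i+1} from H_i by adding the heads of the selected darts leaving H_i.

Consider a one-sided edge whose selected dart (u,v) has kind e, with u ∉ H₁ and v ∉ H₀. Then v is saturated for ē, so H₀ has d elements saturated for ē. No selected dart leads from H₀ to u, so u has at most d−1 neighbours in H₀. We may therefore replace v in this edge by an element of H₀ that is saturated for ē and not adjacent to u. After all such replacements, the selected dart of every one-sided edge ends in H₂.

*Switching.* The two-sided edges form a graph of degree at most d. Colour it with at most d²+1+|H₂| colours, so that elements at distance one or two differ and each element of H₂ has a private colour. The *shade* of a two-sided dart is its kind together with the colours of its ends. No shade is its own reverse, and at most one dart of each shade leaves any element.

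Choose one shade from each reverse pair, D shades in all. Give each element a vector in {−1,0,1}^D, with entry 1 if it is the tail of a dart of that shade and −1 if it is the head of one. These vectors sum to zero.

By the Steinitz lemma [11], vectors of norm at most 1 in ℝ^D that sum to zero can be ordered so that all partial sums have norm at most D. This holds for any norm, and we take the maximum norm. A zero-sum family of more than (2D+1)^D of our vectors then has two equal partial sums, so it splits into two zero-sum families. Hence the domain splits into zero-sum *blocks* of size at most (2D+1)^D.

For each chosen shade, fix a matching of tails to heads within blocks. We reach it by *switches*, which replace darts (u,v), (u′,v′) of that shade by (u,v′), (u′,v). Each switch can be chosen to create a desired edge and destroy none.

The four ends of a switch lie outside H₂, since a shade with a private colour has only one dart. So the new pairs were not one-sided edges. By the colouring, they are not loops and were not two-sided edges. Switches preserve the stars and the colouring property.

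Let the core be the union of the blocks that meet H₂, and let the other blocks be the petals. Each selected dart stays in its block or ends in H₂, which gives conditions 2 and 3. Finally, N, d, |H₂| and D are all 2^O(|K|), and we used at most one step per loop or edge with a nonempty label. ∎

From now on, flowers have this width b.

## 4 Completeness for Open Knowledge Bases

An element is *blank* if it is unnamed and occurs in no fact. A model is *open* if adding a blank element gives a model. Thus a KB is open if all its models are.

**Example 1.** The constraints of the introduction form an open KB:

(Prj ⊑ =3 worksFor⁻.Empl) ∧ (Empl ⊑ =2 worksFor.Prj).

**Theorem 2.** One can compute k = 2^(2^O(|K|)) such that any two comparable open models I and J are joined by at most 2(‖I‖+‖J‖)+1 k-steps. In particular, Loc_k is complete if K is open.

*Proof.* Take k = 8|Σ|b². Turn I into a flower, and then erase the facts involving its petals, one petal per step. Blank elements all have the same star and do not affect other elements. So each result is a model by Lemma 1, applied to I extended with a blank element.

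Do the same with J. The two resulting models have facts only inside their cores, so one k-step joins them. Since k-steps are reversible, this gives the required path. ∎

The bound is optimal even for unrestricted actions.

**Theorem 3.** There are open KBs K_n of size polynomial in n such that every complete set for K_n contains an action with at least 2^(2^n) − 1 variables.

## 5 Deciding the Existence of a Complete Set

**Example 2.** Consider the KB

(r ⊑ r⁻) ∧ (⊤ ⊑ =1 r.⊤) ∧ ((A ⊑ ⊥) ∨ ((A ⊑ ∀r.¬A) ∧ (¬A ⊑ ∀r.A))).

Its models consist of pairs and loops. Either A is empty, or there are no loops and A chooses a leader in every pair.

This KB has no complete set. Run an action with k variables on a model with A empty and more than 2k elements. Some pair or loop contains no value of a variable. The action cannot connect it to the rest or treat its elements differently. The second disjunct therefore fails, and a preserving action must leave A empty.

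Now add the tautology B ⊑ B. A complete set exists: one can empty A, arrange r and mark the leaders in B by small steps, and then execute A ⊕ B if the result is legal. Yet no Loc_k is complete.

So we must find out whether a model can be rearranged to hold enough information for a bulk update. We first remove the identity of elements from the problem. Two models *agree* if they satisfy the same equalities between individuals. A finite set of K-preserving actions is *weakly complete* if it takes each model to an isomorphic copy of each agreeing model with the same number of elements.

**Lemma 2.** Let K⁺ extend K by tautologies that mention 2b fresh individuals. Then K has a complete set iff K⁺ has a weakly complete set. The passage from right to left is effective and preserves linear plan length.

### 5.1 Links

A *graph* is finite and simple, with labelled vertices and darts. The label of a dart determines that of its reverse. *Equivalence* is the coarsest equivalence relation under which related vertices have the same label and the same multiset of pairs (label of an outgoing dart, class of its head). Darts are equivalent if they have the same label, equivalent tails and equivalent heads. *Colour refinement* computes the classes by starting from the labels and splitting in rounds.

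The *profile* of a model gives, for each star, the number of elements that have it if this number is at most b, and the value "many" otherwise. In the first case the star is *rare*. Profiles determine whether models agree. The next definition describes a petal that a bulk update can rewrite.

**Definition 3 (Link).** Let π, π′ be profiles of agreeing models. A *link* from π to π′ consists of disjoint finite sets X ≠ ∅ and H (the *hubs*), two sets P, P′ of facts over X ∪ H, and two maps s, s′ from X ∪ H to stars. Every fact involves an element of X, and there are no loops. Kinds in P and P′ are computed from the types in s and s′. We require:

- **(L1)** For u ∈ X, the star s(u) occurs in π, contains no nominal, and correctly describes the concept names and darts of u in P. For h ∈ H, the star s(h) is saturated for the kind of each dart of P leaving h. No rare star is assigned to more hubs than its number in π. The same holds for P′, s′ and π′.
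- **(L2)** For each hub h, the stars s(h) and s′(h) contain the same nominals.
- **(L3)** Every dart of P′ is a dart of P. View P as a graph, labelling elements of X by their concept names and giving each hub a private label. Then equivalent vertices have the same values under s and under s′, and equivalent darts have the same, possibly empty, label in P′.

**Lemma 3.**

(a) For every action α there is a number n_α with the following property. If an execution of α takes a model with more than n_α elements to a model, then there is a link from the first profile to the second.

(b) From a link from π to π′ one can compute a finite set of K-preserving actions with the following property. It takes every model I with profile π to an isomorphic copy of every model J with profile π′ and equally many elements, in O(‖I‖+‖J‖) steps.

### 5.2 Invariant Realizations

Nothing in Definition 3 bounds the size of a link or the number of refinement rounds it needs. We isolate this difficulty in a problem about graphs.

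**Definition 4 (Local system).** A *local system* has finitely many vertex sorts and dart sorts, each with a label. A dart sort e determines a reverse sort ē and the sorts of its ends. For each vertex sort, the system lists the allowed vectors of numbers of outgoing darts of each sort, capped at some c ≥ 2.

A *realization* is a nonempty graph with sorts assigned accordingly. It is *invariant* if equivalent vertices have the same sort, and so do equivalent darts. Equivalence is computed from the labels alone.

**Theorem 5** below says that the existence of an invariant realization is decidable. With Lemmas 2 and 3 it gives our main result.

**Theorem 4.** It is decidable whether an ALCHOIQbr KB has a complete set, where actions may use temporary names. If it has one, then one can compute a complete set with plans of length O(‖I‖+‖J‖), the constant depending on the KB.

**Theorem 5.** It is decidable whether a local system has an invariant realization.

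The proof of Theorem 5 treats trees by counting. For graphs with cycles it uses a dichotomy. Either a bounded number of refinement rounds suffices, or the system leaves a choice that is visible in the labels. In the second case, making this choice at random many times gives a realization in which colour refinement separates all vertices of the 2-core.

## 6 Related Work

Verification and planning for given actions are studied in [3], and later for path constraints [7]. The closest predecessor of our question is the work of Abiteboul and Vianu on *transactional schemas* [1, 2]. They specify legal relational databases by admissible transactions. They show that this method is incomparable with specification by constraints, identify classes of functional and inclusion dependencies that it captures, and prove many properties of given schemas undecidable. Their transaction language differs from the one used here. We know of no earlier procedure that decides whether a complete set exists for a logic with disjunction and counting.

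Edge switches are classical for degree sequences [12], and Markov bases [8] give finite sets of moves for linear constraints. For general graph constraints, Tabourier et al. [18] use switches of several edges, with connectivity guaranteed once all edges may move together. In Theorem 2 the size of a move is independent of the database. The results of [13] and [17] determine which sizes or histograms are realizable under local constraints, rather than which models can be reached from each other.

Several ingredients of our proofs are borrowed. Theorem 1 combines a bounded set of witnesses as in [10], the colouring technique of [16], and the Steinitz lemma as used in integer programming [9]. Counting trees up to a threshold comes from automata with tests between siblings [5]. Separating vertices by counts at successive distances follows Bollobás [6]. The connection between anonymous computation and covers is due to Angluin [4].

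Naor and Stockmeyer [15] show that constant-time solvability of a local labelling problem throughout a class of graphs is undecidable in general. Theorem 5 instead concerns anonymous solvability on at least one finite graph.

## 7 Conclusions

For open KBs, restricting updates to finitely many verified actions need not exclude any legal database, at a doubly exponential cost in parameters. For all other ALCHOIQbr KBs, one can decide whether such actions exist. We have not determined the complexity of this decision problem. Theorem 4 also relies on temporary names, unlike Theorem 2, and decidability without them remains open.

## Appendix

### Proof of Theorem 3

Use n concept names to give each element a value in {0,…,2ⁿ−1}. Standard counter axioms say that every r-successor of an element of value i has value i+1, without overflow. Let V abbreviate ∃r.⊤ ⊔ ∃r⁻.⊤, and add

⊤ ⊑ ≤1 r⁻.⊤,  V ⊓ ¬Zero ⊑ ∃r⁻.⊤,  V ⊓ ¬Max ⊑ ≥2 r.⊤.

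The resulting KB is open. The full binary tree with 2ⁿ levels is a model, and every model with r nonempty contains such a tree. The database without facts on the same domain is also a model.

In a plan from the latter to the tree, consider the first action after which r is nonempty. All roles are empty when it starts, so it can insert only pairs of values of its variables. It therefore has at least 2^(2^n) − 1 variables. ∎

### Proof of Lemma 2

A complete set for K is weakly complete for K⁺, since an agreeing target with equally many elements has an isomorphic copy comparable to the source.

Conversely, take a weakly complete set for K⁺ and replace the fresh individuals by variables. The resulting actions preserve K. Given comparable models I and J, pass to flowers F and F′ for K, and let the new variables name the elements of both cores. The actions take F to the image of F′ under a permutation that fixes its core pointwise.

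This permutation is undone by linearly many transpositions of non-core elements. Such elements have at most 2b neighbours, so each transposition is a k-step for a computable k. Adding Loc_k, with k ≥ 8|Σ|, gives a complete set. Flowers have linearly many facts, so linear plan length is preserved. ∎

### Proof of Lemma 3(a)

Fix one of the finitely many ways to resolve the conditionals of α. We describe the corresponding executions by a KB T. It has a copy of every name for every stage, and a fresh individual for every variable. Its axioms define each stage from the previous one, state the outcomes of the tests, make temporary names initially empty, and impose K on the first and last stages. The models of T are exactly these executions between models of K. The T-star of an element determines its K-stars s and s′ at the first and last stages.

Let n_α be the largest width given by Theorem 1 for these KBs T. An execution on more elements can be turned into a T-flower with a petal, without changing any star.

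Keep the core H and two copies of this petal, with union X. Replace each loop in X and its twin by one edge with the same label between the two copies. Stars are unchanged, so we still have a model of T, that is, an execution of α. Let P and P′ be the facts involving X at its first and last stages. Conditions (L1) and (L2) follow from Definition 2 and the preservation of stars.

For (L3), we claim that at every stage:

- each concept meets X in a union of vertex classes of P;
- the pairs of each role that involve X form a union of dart classes of P.

This holds initially for names. It passes to complex expressions by induction: nominals and singleton roles involve only H, reversal maps dart classes to dart classes, and equivalent vertices have equally many outgoing darts in each class. Insertions and deletions then preserve the claim. Applied to the first and last stages, it gives (L3). ∎

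### Proof of Lemma 3(b)

Here "bounded" means bounded by a number computable from K and the link. On domains of bounded size, a single bounded step suffices. So assume the domain is large, turn I into a flower, and put x = |X|.

*Preparing the model.* Map the hubs whose star s(h) is rare injectively to elements with that star, and retain the petals containing these elements. For any other hub h, the star s(h) occurs more than b times, and hence in some petal. We will add x copies of this petal and map h to the corresponding element of the first copy. The total size y of the added copies is bounded and divisible by x.

Among any x petals, some nonempty subfamily has total size divisible by x. Group the petals that are not retained into such *batches*, leaving fewer than x over. In one bounded step, replace a minimal collection of batches of total size at least y by the added copies, using the remaining elements for copies of P attached to the hubs. Then replace each other batch by copies of P. By (L1) and Lemma 1, every step gives a model.

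The result has the form D + mP: a bounded part D containing the hubs and named elements, with m copies of P attached.

In the same way J is connected to a model D′ + m′P′. By counting boundedly many copies as part of D or D′, we arrange that m = m′ and |D| = |D′|. By agreement and (L2), we can rename elements so that D and D′ have the same domain, hubs and named elements, and the copies of X coincide. Only boundedly many pairs (D,D′) arise up to isomorphism. It remains to give, for each pair, an action taking D + mP to D′ + mP′ for all m.

*The bulk update.* Use one variable for each element of D. For each nonempty label λ, a role r_λ built with ∪ and ∖ contains exactly the pairs with label λ.

For each vertex class Y of P, the union of its copies is definable by a concept. Indeed, hubs are defined by nominals. The initial colours in X are defined by concept names and negated nominals, and each refinement round is expressed by concepts =n r_λ.C. To define the darts with label λ from Y to Y′, insert r_μ|_Y into a temporary role q, where μ is the reverse of λ, and take q⁻|_{Y′}.

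The action stores all vertex and dart classes in temporary names and empties the names in Σ. It then inserts the facts of D′ individually, and the facts of the copies of P′ as unions of classes. This is possible by (L3). To make the action K-preserving on all inputs, let it first save the database in temporary names and restore it at the end if K fails. ∎

### Proof of Theorem 4 from Theorem 5

*Deciding whether a link exists.* Guess the set H₀ of hubs h for which s(h) or s′(h) is rare, together with their stars, subject to (L1) and (L2). There are finitely many choices.

Encode a candidate link as a graph. Keep X, and replace each edge from u ∈ X to a hub h by an edge from u to a new vertex, called a *port*. If h ∈ H₀, label the port h. Otherwise label it ∗ and attach i specially labelled leaves to it, where h is the i-th hub.

The sort of a vertex records its label and, except for these leaves, the stars s and s′. The sort of a dart records the sorts of its ends and its labels in P and P′. Only the label in P serves as its label. A local system expresses (L1) and the shape of the encoding. In particular, each port has exactly one neighbour in X, each element has at most one port for each h ∈ H₀, and a ∗-port has non-rare stars and any number of leaves.

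In the encoding of a link, equivalent ports represent the same hub. So equivalence in the encoding implies equivalence in P, and the encoding is invariant by (L3).

Conversely, take an invariant realization. Merge the ports labelled h ∈ H₀ into h, make each ∗-port a separate hub, and drop the leaves. The classes of the resulting graph P induce a partition of the realization, in which h-ports are grouped by the class of their neighbour and leaves by their port. This partition is stable under refinement. So equivalence in P implies equivalence in the realization, which gives (L3).

By Theorem 5, the existence of a link is decidable. If one exists, it can be found by enumeration.

*The criterion.* By Lemma 2, it suffices to decide whether a given KB has a weakly complete set. This holds iff:

> for all sufficiently large n, from each profile of an n-element model there is a nonempty path of links to each agreeing such profile, passing only through profiles of n-element models.

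Necessity follows from Lemma 3(a), applied to the finitely many actions and to ε. Sufficiency follows from Lemma 3(b), with some Loc_k added for the remaining small n. Choosing flowers as intermediate models gives plans of linear length.

There are finitely many profiles, and being a model with a given profile is expressible in C². By [13], the set of profiles of n-element models is an effectively eventually periodic function of n. Hence the criterion is decidable. ∎

### Proof of Theorem 5

Fix a local system with N dart sorts and cap c. All walks are non-backtracking. We use the standard fact that two vertices of a graph G are equivalent iff their labelled trees of walks (rooted universal covers) are isomorphic, and that depth |G| suffices for the comparison.

The *view* of a dart is the tree of walks that begin with it, each labelled by its last dart label and last vertex label. A *branch* is a finite view, up to isomorphism. It consists of a dart label, a vertex label and a finite multiset of branches, its *children*.

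Define sets B_e of branches inductively. A branch t belongs to B_e if its two labels are those of e and of the head sort of e, and there is a map κ from its distinct children to dart sorts such that:

- each child t′ belongs to B_{κ(t′)};
- the sort ē and the sorts of the children, counted with multiplicity, form a vector allowed at the head of e.

Fixing one κ for each pair (t,e) gives a *canonical* assignment of sorts to t, which treats isomorphic siblings alike. In an invariant realization, any finite view of a dart of sort e belongs to B_e, because isomorphic siblings are exchanged by an automorphism. Call a set E of dart sorts *plantable* if the sets B_e, for e ∈ E, have distinct representatives.

**Lemma 4.** One can decide whether a set of sorts is plantable, whether B_e is finite, and whether some invariant realization is a tree. If B_e is finite, it can be listed.

*Proof.* The *state* of a branch t is {e : t ∈ B_e}. For a given h, divide the branches of height at most h into *pools*, according to their state and to whether their height equals h.

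The *sketch* of a branch with children in these pools consists of its two labels and the following numbers. For each pool and each multiplicity 1, …, c−1 or "at least c", take the number of distinct children from that pool with that multiplicity, capped at Nc.

The sketch determines the state. Multiplicities of at least c are interchangeable. Among at least Nc distinct children from one pool with one such multiplicity, κ uses some sort at least c times, so another such child may be added. Among more than Nc, it uses some sort more than c times, so one may be removed.

Put Q = Nc²+1. A sketch demands fewer than Q distinct children from each pool, so the pool sizes capped at Q determine whether it is realizable. If a realizable sketch demands j ≥ 1 children from a pool of size at least Q, then it is realized by at least (Q choose j) ≥ Q branches. Otherwise its number of branches can be computed from pool sizes below Q.

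Thus the capped pool sizes for h+1 are a computable function of those for h. Their sequence is effectively eventually periodic. Since Q ≥ N, this decides plantability.

The exact pool sizes in ℕ ∪ {∞} are also computable for each h. A realizable sketch gives infinitely many branches iff it uses an infinite pool or the multiplicity "at least c", and otherwise its branches can be counted. A set B_e is finite iff it has members of only finitely many heights, and finitely many of each height. We can decide this and compute its size, and then list it by enumeration.

In a finite tree, the equivalence classes are the orbits of the automorphism group. Apart from a single vertex, there are two cases.

- An invariant tree with a central edge exists iff there are t ∈ B_e and t′ ∈ B_ē of equal height, with t ≠ t′ or e = ē.
- One with a central vertex exists iff some multiset of branches, at least two of them of maximal height, admits a map κ as above whose sorts alone form an allowed vector.

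Necessity is immediate. For sufficiency use the canonical sorts, noting that automorphisms preserve the centre. Both conditions can be read off the capped pool sizes, the second by the argument for sketches. ∎

**Lemma 5.** Let G be a graph of minimum degree at least two whose darts have sorts, each sort determining the dart label and the reverse sort. Suppose that G has two inequivalent darts f₁, f₂ of the same sort, and that both or neither lie in components that are cycles. Then there is a nonempty graph with sorted darts in which no two vertices are equivalent, and each vertex has the same label and the same number of outgoing darts of each sort as some vertex of G.

*Proof.* First, darts of G with isomorphic views are equivalent. An isomorphism of views matches sufficiently deep nodes with equivalent ones, since their balls of radius |G| lie inside the views. If a node and all its children are matched with equivalent nodes, then so is its parent, by comparing multisets of neighbours. Every node has a child, so this propagates to the head and tail of the dart.

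We can therefore fix R such that the views of f₁ and f₂ differ within depth R, and so do the views of their reverses.

*Case 1: both components are cycles.* Let ℓ be a common multiple of their lengths. Walking from the head of f_i through ℓ vertices gives a path W_i ending at the tail of f_i. The labels of W₁ and W₂ differ at some position. Choose n independent uniform blocks from {W₁,W₂}, and join them in a cycle by darts of the common sort.

Two equivalent vertices would give a nontrivial label-preserving symmetry of this cycle. After taking a power, it is a reflection or a rotation by between one third and two thirds of the circle. Such a symmetry sends the distinguishing position of all but O(1) blocks into other blocks, with O(1) landing in each. This gives Ω(n) disjoint pairs of blocks, each compatible with the symmetry with probability at most 1/2. There are only 2nℓ symmetries, so for large n some choice admits none.

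*Case 2: neither component is a cycle.* Every finite graph has covers with arbitrarily large numbers n of vertices and girth Ω(log n). To obtain them, assign to its edges free generators of a free subgroup of SL₂(ℤ), and reduce modulo a large prime, as in [14].

Put γ = R+2|G|+4. For i = 1, 2, let G_i be a connected cover of the component of f_i with girth above γ, and let (u_i,v_i) be a lift of f_i. Take G₁ and G₂ disjoint, and identify the midpoints of these two edges to form a *junction*. The four half-edges have length 1/2.

Let Λ be a cover of this graph with n vertices and girth at least 10ρ, where ρ = Θ(log n) and n is large. Distinct junctions of Λ are more than γ apart. At each junction toss a fair coin, and join either u₁ to v₁ and u₂ to v₂, or u₁ to v₂ and u₂ to v₁, by darts of the common sort. Call the resulting graph Γ. Its vertices are copies of vertices of G, as required. All distances below are measured in Λ.

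Two facts hold for every outcome.

1. The number of walks of length j with a given first dart is 2^Ω(j). Indeed, every 2|G|+3 steps contain a junction-free stretch longer than |G|. This stretch projects to G and meets a vertex of degree at least three.
2. Every walk can be extended to cross a junction within w further steps, where w is independent of n. Indeed, every view in G_i contains arbitrarily large balls of the universal cover, and hence a lift of the chosen edge.

Choose Ω(ρ) *windows* of w consecutive integers in [ρ/2,ρ], separated by gaps longer than R. By the two facts, for any first dart each window contains an i such that at least μ = 2^Ω(ρ) walks of length i cross a junction in their last step.

Choose a set 𝒱 of depth-R views that contains exactly one of those of f₁ and f₂, and exactly one of those of their reverses. This is possible because a graph with at most two edges and no loops is bipartite. Let a_i(x) count the walks of length i from x whose last dart has its depth-R view in 𝒱. Equivalent vertices have equal counts.

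*Distant vertices.* Fix x and y at distance more than R. Choose an edge of Λ at x other than the first edge of a fixed shortest path to y. In a given window, let i be the first step at which at least μ walks starting along this edge cross a junction. Let S be the set of these junctions. They are distinct, because the ball of radius 2ρ around x is a tree.

Both i and S depend only on coins closer to x than S. Condition on i, S and all coins outside S. The coins in S remain independent and fair.

Every junction in S is more than i+R−1 away from y. If y is more than 3ρ away from x, this is the triangle inequality. Otherwise the walk from y through x to the junction has length at most 4ρ, so it is a shortest path.

Hence the coins in S do not affect a_j(y) for j ≤ i. Nor do they affect a_j(x) for j in earlier windows. Each of them decides whether exactly one walk is counted in a_i(x), since no other junction lies within distance R of it. Thus a_i(x) is a constant plus a binomial variable with |S| trials, and it equals a_i(y) with probability O(μ^(−1/2)).

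Multiplying over the windows, x and y are equivalent with probability 2^(−Ω(ρ²)) = o(n⁻²). Fix an outcome in which all equivalent vertices are within distance R.

*Nearby vertices.* Suppose x and y are equivalent. Lift them to points within distance R in the universal cover of Λ. Their trees of walks in Γ embed in this cover, and there is a labelled isomorphism φ between these trees.

The map φ moves no vertex by more than R. If it moves a vertex by at most R, then it moves a neighbour by at most R+2. By the girth bound, this distance equals the distance between the projections in Λ. These projections are equivalent, so it is at most R.

Rays in a tree that stay at bounded distance eventually coincide. Three rays leaving a vertex in different directions determine that vertex by their ends. So φ fixes every vertex of degree at least three. Every vertex lies between two such vertices, so φ fixes the root, and x = y. ∎

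*The decision procedure.* A component of an invariant realization is invariant. We first test for invariant trees by Lemma 4. It remains to consider realizations without tree components. Each consists of its 2-core, obtained by repeatedly deleting leaves, with branches hanging from it.

Call such a realization *tidy* if, at each vertex of the 2-core, isomorphic hanging branches have the same sort e, belong to B_e and carry their canonical sorts. Its *kernel* is the 2-core, with each vertex additionally labelled by its multiset of hanging branches.

Isomorphisms of universal covers preserve the union of all two-way infinite paths, which is the cover of the kernel. Hence a tidy realization is invariant iff:

(†) equivalent darts of its kernel have the same sort, and equivalent vertices of its kernel assign the same sorts to their hanging branches.

An invariant realization without tree components becomes tidy, and stays invariant, when its branches are given canonical sorts. So it suffices to look for a tidy realization satisfying (†).

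If some kernel meets the hypothesis of Lemma 5, the answer is yes. We apply that lemma and give each vertex the sort and hanging branches of the vertex it copies. Then (†) holds trivially. We now perform three tests.

**Test 1.** Does some tidy realization have a kernel vertex u with total degree above 2N(c+2), or with a hanging branch of a sort e for which B_e is infinite?

The 2-cores of tidy realizations are exactly the sorted graphs of minimum degree at least two in which each vertex can be completed to an allowed vector by hanging darts with a plantable set of sorts. Both this condition and the condition on u depend only on dart counts up to a computable threshold. By Lemma 4, the test is therefore a finite satisfiability problem in C².

If it succeeds, take two copies of the realization, with u′ the second copy of u.

- If B_e is infinite, replace one branch of sort e at u′ by a member of B_e that occurs nowhere in the graph.
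- Otherwise u has c+3 darts of one sort, either all hanging or all in the kernel. Move one of these edges from u to u′. The capped counts do not change.

The result is tidy, and u and u′ are inequivalent. They have kernel darts of the same sort, and both or neither lie in cycle components of the kernel. Lemma 5 applies, so we answer yes.

If Test 1 fails, all kernels have bounded degree and take their labels from a computable finite set. The colours after any fixed number of refinement rounds then range over a computable finite set and are definable in C².

**Test 2.** Does some kernel have more than 2N colours after 2N rounds?

This is again finite satisfiability in C². If it succeeds, choose a kernel dart at each of 2N+1 inequivalent vertices. Three of them have the same sort. Two of these three lie both in cycle components or both outside them. Lemma 5 applies, so we answer yes.

If Test 2 fails, refinement is stable after 2N rounds on every kernel, since the number of colours increases in each round until it is stable. Condition (†) is then expressible in C².

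**Test 3.** Does some tidy realization satisfy (†)?

This is a last finite satisfiability test in C², and we return its answer. ∎
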